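# A short proof of global stress regularity for convex variational problems on admissible domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Knees' theorem on the global Nikolskii regularity of stress fields. The theorem concerns mixed boundary value problems on admissible Lipschitz domains, for energy densities of $p$-growth which satisfy a convexity inequality. We continue the gradient of the minimizer beyond the Dirichlet boundary by the gradient of the Dirichlet datum, and beyond the Neumann boundary by a matrix field whose stress is the Neumann datum. The difference quotient estimate can then be carried out on a full ball, and no integrals over boundary layers occur. The proof also needs weaker hypotheses: the Sobolev field defining the Neumann datum may be unbounded, and the gradient of the Dirichlet datum need only have the integrability assumed for the gradient of the minimizer.

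**Keywords** Stress regularity · Convex variational problem · Mixed boundary conditions · Lipschitz domain · Nikolskii space

**Mathematics Subject Classification** 35B65 · 35J70 · 49N60 · 74G40

## 1 Introduction

This note is concerned with the fractional differentiability, up to the boundary, of stresses in convex variational problems. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with exterior normal $\mathfrak n$, Dirichlet boundary $\Gamma_D$ and Neumann boundary $\Gamma_N$. Put $V=\{v\in W^{1,p}(\Omega,\mathbb R^m): v_{|\Gamma_D}=0\}$. We consider a minimizer $u$ of

$$
I(v)=\int_\Omega \big(W(\nabla v)-f\cdot v\big)\,\mathrm dx-\int_{\Gamma_N}H\mathfrak n\cdot v\,\mathrm dS,\qquad v\in g+V, \tag{1.1}
$$

and its stress $\sigma=\mathrm DW(\nabla u)$. Here $f\in L^{p'}(\Omega)$, while $g\in W^{2,p}$ and $H\in W^{1,p'}$ are given on a neighborhood of $\overline\Omega$. The density $W$ is a $\mathcal C^1$ function of $p$-growth. Its Taylor remainder

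$$
E(A,B)=W(A)-W(B)-\mathrm DW(B):(A-B)
$$

is assumed to satisfy

$$
c\,|\mathrm DW(A)-\mathrm DW(B)|^r\le\big(1+|A|^s+|B|^s\big)\,E(A,B) \tag{1.2}
$$

with $c>0$, $r>1$, $s\ge0$ and $rp>p+s$. Thus $W$ is convex, though possibly not strictly convex.

Knees [6, Theorem 2.2] proved that if $\Omega$ is admissible (Definition 2.1), if $\nabla g$ and $H$ are bounded, and if $\nabla u\in L^\alpha(\Omega)$ for some $\alpha\ge p$, then

$$
\sigma\in\mathcal N^{\frac1r,\tau}(\Omega),\qquad \tau=\frac{\alpha r}{\alpha+s}. \tag{1.3}
$$

Her statement also assumes $\sigma\in L^{\max\{p',\tau\}}(\Omega)$. We give a simpler proof of (1.3), in which this last assumption and the two boundedness assumptions are replaced by $\nabla g\in L^\alpha$.

Interior stress regularity under a related monotonicity condition is due to Carstensen and Müller [2]. Difference quotient methods on nonsmooth domains were developed by Savaré [8], Ebmeyer and Frehse [4] and Ebmeyer [3], and the proof in [6] builds on these works. More recently, Koch [7] and Irving and Koch [5] have applied such methods to integrands of $(p,q)$-growth under stronger convexity conditions. Borthagaray, Li and Nochetto [1] treat fractional Dirichlet problems with inner variations in place of Savaré's localized translations. We know of no proof of (1.3) in the above generality other than the one in [6].

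The core of the proof is a bound $C|h|$ for the integral of $E(\nabla u(x+h),\nabla u(x))$ against a cut-off function, for $h$ in a suitable cone. In [6] the integration is over $\Omega$. The energy and the Neumann term then each produce integrals over the layers $(\Omega+h)\setminus\Omega$ and $\Omega\setminus(\Omega+h)$. These are controlled through the volume of the layers, the bounds on $\nabla g$ and $H$, and an absorption argument; see [6, (2.31)–(2.35) and (2.39)–(2.43)].

We remove this part of the argument by extending $\nabla u$ to a matrix field $P$ on a whole ball, with

$$
P=\nabla g\quad\text{beyond }\Gamma_D,\qquad \mathrm DW(P)=H\quad\text{beyond }\Gamma_N. \tag{1.4}
$$

Beyond $\Gamma_N$ the field $P$ need not be a gradient, and we need no regularity of it except $P\in L^p$. Since $E\ge0$, we may integrate over the whole ball, where summation by parts creates no boundary terms. Just one term requires the Euler–Lagrange equation. It is a product of two factors, and by (1.4) one factor vanishes beyond $\Gamma_D$ and the other beyond $\Gamma_N$.

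The extension by $g$, the test function and the use of (1.2) with Hölder's inequality are taken from [6]. The passage from a cone to all directions is standard, see [1, 8]. Extending a flux by zero where its normal component vanishes is also a classical device. What we have not found in the literature is its combination with the inversion of the stress–strain law in (1.4), and the resulting cancellation.

Sections 2.1–2.3 fix the notation, the assumptions on $W$ and the geometry. The theorem is stated and proved in Sect. 2.4.

## 2 Regularity of the stress

### 2.1 Notation

We write $A:B$ and $|A|$ for the Euclidean product and norm on $\mathbb R^{m\times d}$, and $p'=p/(p-1)$. The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and is locally the subgraph of a Lipschitz function in suitable orthonormal coordinates. The sets $\Gamma_D,\Gamma_N\subset\partial\Omega$ are relatively open and disjoint, and their closures cover $\partial\Omega$. Either may be empty. As in [6, (2.26)], the splitting of the boundary is understood to be such that Green's formula

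$$
\int_{\Gamma_N}G\mathfrak n\cdot v\,\mathrm dS=\int_\Omega\big(G:\nabla v+v\cdot\operatorname{div}G\big)\,\mathrm dx \tag{2.1}
$$

holds for $v\in V$ and $G\in W^{1,p'}(\Omega,\mathbb R^{m\times d})$. This is the divergence theorem when $\partial\Omega\setminus(\Gamma_D\cup\Gamma_N)$ has surface measure zero.

Let $\triangle_h\psi(x)=\psi(x+h)-\psi(x)$. If $\omega$ and $U$ are open and $U$ contains the segment $[x,x+h]$ for every $x\in\omega$, then

$$
\|\triangle_h\psi\|_{L^q(\omega)}\le|h|\,\|\nabla\psi\|_{L^q(U)},\qquad\psi\in W^{1,q}(U),\ 1\le q<\infty. \tag{2.2}
$$

This follows by integration along segments for smooth $\psi$, and by density in general.

For $0<\theta<1<\tau$, the Nikolskii space $\mathcal N^{\theta,\tau}(\Omega)$ consists of those $\psi\in L^\tau(\Omega)$ for which $|h|^{-\theta}\|\triangle_h\psi\|_{L^\tau(\Omega_\eta)}$ is bounded over all $h,\eta$ with $0<|h|<\eta$. Here $\Omega_\eta=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\eta\}$.

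### 2.2 The minimization problem

The hypotheses on the density are those of [6].

**H1** $W\in\mathcal C^1(\mathbb R^{m\times d},\mathbb R)$.

**H2** For some $p\in(1,\infty)$, some $c_0,c_1>0$ and all $A$,

$$
c_0|A|^p-c_1\le W(A)\le c_1(1+|A|^p),\qquad|\mathrm DW(A)|\le c_1(1+|A|^{p-1}).
$$

**H3** Inequality (1.2) holds for all $A,B$, with constants $c>0$, $r>1$, $s\ge0$.

By **H3** we have $E\ge0$, so $W$ is convex. By **H1** and **H2**, the functional (1.1) may be differentiated under the integral. In view of (2.1), the stress of a minimizer satisfies

$$
\int_\Omega(\sigma-H):\nabla v\,\mathrm dx=\int_\Omega(f+\operatorname{div}H)\cdot v\,\mathrm dx\qquad\text{for all }v\in V. \tag{2.3}
$$

### 2.3 Admissible domains

By a *cone* we mean a nonempty open set $\mathcal K\subset\mathbb R^d\setminus\{0\}$ with $t\mathcal K=\mathcal K$ for all $t>0$. This includes the cones with vertex $0$ used in [6].

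**Definition 2.1** ([6, Definition 2.3]) The Lipschitz domain $\Omega$ is *admissible* if $\overline{\Gamma_D}\cap\overline{\Gamma_N}$ is empty, or is covered by finitely many open balls $\mathcal B$, centered in this set, with the following property. For each $\mathcal B$ there are a cone $\mathcal K$ and disjoint domains $\Omega_D,\Omega_N\subset\mathcal B$ such that

$$
\overline{\mathcal B\setminus\Omega}=\overline{\Omega_D\cup\Omega_N},\qquad\Gamma_D\cap\mathcal B\subset\partial\Omega_D,\qquad\Gamma_N\cap\mathcal B\subset\partial\Omega_N, \tag{2.4}
$$

$$
(\Omega_D+\mathcal K)\cap\mathcal B\subset\overline{\Omega_D},\qquad\big((\mathcal B\setminus\overline{\Omega_N})+\mathcal K\big)\cap\Omega_N=\emptyset. \tag{2.5}
$$

The next lemma lets us treat all points of $\overline\Omega$ alike. We write $B_\rho=B_\rho(z)$.

**Lemma 2.1** *Let $\Omega$ be admissible and $z\in\overline\Omega$. There are a cone $\mathcal K$ and a closed set $M_D\subset\mathbb R^d\setminus\Omega$ such that the following holds for all small $R>0$. We have $\Gamma_D\cap B_{4R}\subset M_D$, and whenever $h\in\mathcal K$ and $x,x+h\in B_{4R}$,*

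$$
x\in M_D\ \Longrightarrow\ x+h\in\operatorname{int}M_D, \tag{2.6}
$$

$$
x\in\Omega\ \Longrightarrow\ x+h\in(\Omega\cup M_D)\setminus\overline{\Gamma_N}. \tag{2.7}
$$

*Proof* For $z\in\Omega$ take $M_D=\emptyset$ and any cone. For $z\in\partial\Omega$, write $\Omega$ near $z$ as $\{x_d<\gamma(x')\}$, where $\gamma$ has Lipschitz constant $L$. If $z\notin\overline{\Gamma_N}$, take $M_D=\mathbb R^d\setminus\Omega$ and $\mathcal K=\{h_d>L|h'|\}$. If $z\notin\overline{\Gamma_D}$, take $M_D=\emptyset$ and $\mathcal K=\{h_d<-L|h'|\}$.

Otherwise $B_{4R}$ lies in one of the balls $\mathcal B$ of Definition 2.1. Take its cone, and put $M_D=\overline{\Omega_D}$. By (2.4), the sets $M_D$ and $\overline{\Omega_N}$ miss $\Omega$ and together cover $\mathcal B\setminus\Omega$, and $\Gamma_D\cap\mathcal B\subset M_D$. Since $\mathcal K$ is open, $M_D+\mathcal K$ equals the open set $\Omega_D+\mathcal K$. So the first condition in (2.5) gives (2.6).

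By the second condition, the open set $((\Omega\cap\mathcal B)+\mathcal K)\cap\mathcal B$ misses $\Omega_N$, and hence $\overline{\Omega_N}$. It therefore lies in $\Omega\cup M_D$ and misses $\Gamma_N$. Being open, it misses $\overline{\Gamma_N}$ as well. This is (2.7). □

### 2.4 The regularity theorem

**Theorem 2.1** *Let $\Omega$ be admissible and let $W$ satisfy* **H1–H3** *with $rp>p+s$. Let $f\in L^{p'}(\Omega)$, $g\in W^{2,p}(\hat\Omega)$ and $H\in W^{1,p'}(\hat\Omega,\mathbb R^{m\times d})$ for a domain $\hat\Omega\supset\supset\Omega$, and let $u$ minimize* (1.1). *Suppose that $\nabla u\in L^\alpha(\Omega)$ and $\nabla g\in L^\alpha(\hat\Omega)$ for some $\alpha\ge p$, and put $\tau=\frac{\alpha r}{\alpha+s}>1$.*

*Then $\sigma=\mathrm DW(\nabla u)$ belongs to $L^\tau(\Omega)$, and there is a constant $C$ with*

$$
\|\triangle_h\sigma\|_{L^\tau(\Omega\cap(\Omega-h))}\le C|h|^{1/r}\qquad\text{for all }h\in\mathbb R^d. \tag{2.8}
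$$

*In particular, $\sigma\in\mathcal N^{\frac1r,\tau}(\Omega)$, and $\sigma\in W^{\frac1r-\delta,\tau}(\Omega)$ for $0<\delta<\frac1r$.*

**Remark 1** This contains [6, Theorem 2.2], where $\nabla g\in L^p(\hat\Omega)\cap L^\infty(\hat\Omega)\subset L^\alpha(\hat\Omega)$. For $\alpha=p$ the two $L^\alpha$ hypotheses hold automatically.

*Proof* Fix $z\in\overline\Omega$, and take $\mathcal K$, $M_D$, $R$ from Lemma 2.1 with $B_{4R}\subset\hat\Omega$. Choose $\varphi\in\mathcal C_0^\infty(B_{3R})$ with $\varphi\ge0$ and $\varphi=1$ on $B_{2R}$. Until further notice, $h\in\mathcal K$ and $|h|<R$. Constants $C$ do not depend on $h$.

*Step 1: The extension.* Let $M_N=B_{4R}\setminus(\Omega\cup M_D)$. The functional

$$
P\mapsto\int_{M_N}\big(W(P)-H:P\big)\,\mathrm dx
$$

is convex, continuous and coercive on the reflexive space $L^p(M_N,\mathbb R^{m\times d})$. It therefore has a minimizer $P$, and its Euler–Lagrange equation reads $\mathrm DW(P)=H$ a.e. in $M_N$. On the rest of $B_{4R}$ put $P=\nabla u$ in $\Omega$ and $P=\nabla g$ in $M_D$.

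Then $P\in L^p(B_{4R})$, and $\sigma:=\mathrm DW(P)\in L^{p'}(B_{4R})$ extends the stress. By construction,

$$
S:=\sigma-H\ \text{ vanishes in }M_N,\qquad Q:=P-\nabla g\ \text{ vanishes in }M_D. \tag{2.9}
$$

*Step 2: The test function.* Let $w$ be the extension of $u-g$ by zero outside $\Omega$, and let $U=\mathbb R^d\setminus\overline{\Gamma_N}$. Formula (2.1), applied to $u-g$ and $G\in\mathcal C_0^\infty(U)$, says that $w\in W^{1,p}(U)$, with $\nabla w=0$ outside $\Omega$.

For $x\in\Omega\cap B_{3R}$, (2.7) shows that the segment $[x,x+h]$ lies in $U\cap(\Omega\cup M_D)\cap B_{4R}$. On this set $\nabla w=Q$. Hence $\triangle_hw\in W^{1,p}(\Omega\cap B_{3R})$ and, using (2.2),

$$
\nabla\triangle_hw=\triangle_hQ\ \text{ in }\Omega\cap B_{3R},\qquad\|\triangle_hw\|_{L^p(\Omega\cap B_{3R})}\le C|h|. \tag{2.10}
$$

By (2.6), $w(\cdot+h)$ vanishes near every point of $\Gamma_D\cap B_{3R}$. Since $u-g\in V$, it follows that $\varphi\triangle_hw\in V$.

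*Step 3: The estimate on the ball.* We claim that

$$
\int_{B_{4R}}\varphi\,E\big(P(\cdot+h),P\big)\,\mathrm dx\le C|h|. \tag{2.11}
$$

Since $\sigma=H+S$ and $P=\nabla g+Q$,

$$
E\big(P(\cdot+h),P\big)=\triangle_hW(P)-H:\triangle_hP-S:\triangle_h\nabla g-S:\triangle_hQ .
$$

Multiply by $\varphi$, integrate, and sum by parts in the first two terms. The left side of (2.11) becomes

$$
\int_{B_{4R}}\Big(W(P)\,\triangle_{-h}\varphi-P:\triangle_{-h}(\varphi H)-\varphi\,S:\triangle_h\nabla g\Big)\,\mathrm dx-\int_{B_{4R}}\varphi\,S:\triangle_hQ\,\mathrm dx .
$$

The first integral is bounded by $C|h|$, by Hölder's inequality and (2.2). Indeed, $W(P)\in L^1$, $P\in L^p$ and $S\in L^{p'}$, while $\varphi$ is Lipschitz, $\varphi H\in W^{1,p'}(\mathbb R^d)$ and $\nabla g\in W^{1,p}(B_{4R})$.

The integrand of the second integral vanishes outside $\Omega$: by (2.9) and (2.6), we have $S=0$ in $M_N$ and $\triangle_hQ=0$ in $M_D\cap B_{3R}$. By (2.10) and by (2.3) with $v=\varphi\triangle_hw$, this integral equals

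$$
\int_\Omega\varphi\,S:\nabla\triangle_hw\,\mathrm dx=\int_\Omega\big(\varphi\,(f+\operatorname{div}H)-S\nabla\varphi\big)\cdot\triangle_hw\,\mathrm dx .
$$

Its modulus is at most $C|h|$ by (2.10). This proves (2.11).

*Step 4: Conclusion.* Note that $\frac r\tau=1+\frac s\alpha$. For matrix fields $A,B\in L^\alpha(\omega)$ on an open set $\omega\subset\Omega$, **H3** and Hölder's inequality therefore give

$$
c\,\|\mathrm DW(A)-\mathrm DW(B)\|_{L^\tau(\omega)}^r\le\big\|1+|A|^s+|B|^s\big\|_{L^{\alpha/s}(\omega)}\int_\omega E(A,B)\,\mathrm dx,
$$

where $\alpha/s=\infty$ if $s=0$. The choice $\omega=\Omega$, $A=0$, $B=\nabla u$ shows that $\sigma\in L^\tau(\Omega)$.

Next take $\omega=\Omega\cap B_{2R}$, $A=P(\cdot+h)$ and $B=P$. By (2.7) these fields involve only values of $\nabla u$ and $\nabla g$, so their $L^\alpha(\omega)$ norms are bounded independently of $h$. As $E\ge0$, (2.11) yields

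$$
\|\triangle_h\sigma\|_{L^\tau(\Omega\cap B_{2R})}\le C|h|^{1/r}\qquad\text{for }h\in\mathcal K,\ |h|<R. \tag{2.12}
$$

Now let $h\ne0$ have any direction. Fix $e$ with $\overline{B_1(e)}\subset\mathcal K$ and put $k=|h|e$. Then $k$ and $h+k$ lie in $\mathcal K$ and have length at most $(1+|e|)|h|$. Suppose that this number is less than $R$. For $x\in B_R\cap\Omega\cap(\Omega-h)$, both $x$ and $x+h$ belong to $\Omega\cap B_{2R}$, and

$$
\triangle_h\sigma(x)=\triangle_{h+k}\sigma(x)-\triangle_k\sigma(x+h).
$$

Thus (2.12) gives $\|\triangle_h\sigma\|_{L^\tau(B_R\cap\Omega\cap(\Omega-h))}\le C|h|^{1/r}$. Finitely many of the balls $B_R(z)$ cover $\overline\Omega$, so (2.8) holds for all small $h$. For the remaining $h$ it follows from $\sigma\in L^\tau(\Omega)$.

Estimate (2.8) implies $\sigma\in\mathcal N^{\frac1r,\tau}(\Omega)$ by definition. It also bounds the Slobodeckij seminorm:

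$$
\int_\Omega\int_\Omega\frac{|\sigma(y)-\sigma(x)|^\tau}{|y-x|^{d+(\frac1r-\delta)\tau}}\,\mathrm dy\,\mathrm dx\le C\int_{|h|\le\operatorname{diam}\Omega}|h|^{\delta\tau-d}\,\mathrm dh<\infty.\qquad\square
$$

**Remark 2** Let $m=d$ and let the energy depend on $\varepsilon(u)=\frac12(\nabla u+\nabla u^\top)$, with **H1–H3** imposed on symmetric matrices; compare [6, Remark 2]. If $H$ is symmetric, the same proof gives the theorem for $\sigma=\mathrm DW(\varepsilon(u))$. In Step 1 one minimizes over symmetric fields and uses $\varepsilon(u)$ and $\varepsilon(g)$ in place of the gradients. Then $S$ is symmetric, so $S:\triangle_hQ=S:\varepsilon(\triangle_hw)=S:\nabla\triangle_hw$ in $\Omega\cap B_{3R}$, which is the identity needed in Step 3. We make no claim about this variant for nonsymmetric $H$.
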